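# How Many Inequalities Does a Semidefinite Relaxation of MAX CSP Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff and Zwick associate with every Boolean predicate $f$ of arity $k$ a *canonical* semidefinite relaxation of MAX CSP($f$). It is the strongest of the *standard* relaxations, which describe each constraint by linear inequalities on inner products. For MAX 3SAT, four inequalities per clause already attain its integrality ratio. We ask how many are needed in general. Throughout, the inequalities depend only on $f$, each constraint involves $k$ distinct variables, and $k$ is large and even.

To come within a factor $1+\delta$ of the canonical ratio, for a sufficiently small fixed $\delta$, the number needed in the worst case is $2^{\Theta(k^2)}$. This is superpolynomial in the size of the truth table of $f$. For the predicate in our lower bound, the canonical relaxation beats a random assignment by a constant factor on all instances, and by a factor $2^{\Omega(k)}$ on nearly satisfiable ones. Standard relaxations with $2^{o(k^2)}$ inequalities per constraint gain asymptotically nothing in either respect.

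Smaller relaxations can lose much more. For some constant $c>0$, a budget of $2^{ck\log k}$ inequalities can cost a factor $\Omega(k/\log k)$ in the ratio. A budget of $2^{ck}$ can cost a factor $\Omega(k)$, the largest possible, even if each constraint has its own auxiliary variables and a semidefinite condition of that size. Our predicates are obtained by random sampling.

## 1 Introduction

Semidefinite programming is the main tool for approximating constraint satisfaction problems. Goemans and Williamson [GW95] applied it to MAX CUT and MAX 2SAT, and Feige and Goemans [FG95] strengthened the MAX 2SAT relaxation with triangle inequalities. Karloff and Zwick [KZ97] then gave a recipe for any predicate $f$. They form a polytope from the pairwise products of the inputs of $f$ and the value of $f$, and impose all its facets on every constraint. They proved that this canonical relaxation is at least as strong as any other standard one. Their 7/8-approximation algorithm for MAX 3SAT, whose analysis was completed by Zwick [Zwi02], comes from this recipe.

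The canonical relaxation, now usually called the basic SDP, turned out to be the right one. Raghavendra [Rag08] showed that improving on its integrality ratio is Unique Games hard for every $f$. Lee, Raghavendra and Steurer [LRS15], and recently Kothari and Lin [KL26], proved size lower bounds for semidefinite programs that try to improve on it for problems such as MAX 3SAT. Brakensiek, Huang, Potechin and Zwick [BHPZ26] recently showed that its ratio is below 7/8 once clauses of length five are allowed.

These results concern going beyond the canonical relaxation. We study the cost of reaching it. Karloff and Zwick observe that their polytope has exponentially many vertices and possibly more facets. They also observe that for MAX 3SAT most facets seem unnecessary: their algorithm keeps four inequalities out of twenty. Small programs also suffice for conjunctions of $k$ literals, where they give the optimal order $k/2^k$ (Charikar, Makarychev and Makarychev [CMM09]; see Bakshi [Bak26] for a recent improvement). One might hope that every predicate has a short list of inequalities that does nearly as well as the full list.

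In this paper we show that this fails badly. Let $\rho(f)$ be the probability that a random assignment satisfies $f$. The trivial relaxation, which gives every constraint the value 1, has ratio $\rho(f)$. The canonical ratio is never more than $2k\rho(f)$. For large even $k$, with constraints on distinct variables and inequalities that depend only on $f$, we construct the following examples.

| Canonical ratio is at least | Ratio is at most $(1+o(1))\rho(f)$ if each constraint gets |
|---|---|
| $\Omega(k)\,\rho(f)$ | a semidefinite description of size $2^{o(k)}$, with auxiliary variables |
| $\Omega(k/\log k)\,\rho(f)$ | $2^{o(k\log k)}$ linear inequalities |
| $1.0001\,\rho(f)$ | $2^{o(k^2)}$ linear inequalities |

The last line is our main result. Its constant is small, but on nearly satisfiable instances the separation is exponential. There the canonical relaxation can be rounded to value $2^{\Omega(k)}\rho(f)$, while the smaller relaxations give value $1-o(1)$ to instances of optimum $(1+o(1))\rho(f)$. We also show that $2^{O(k^2)}$ inequalities always come within any fixed factor $1+\delta$ of the canonical relaxation, so the exponent $k^2$ is the right one. With auxiliary variables, size $O(2^k)$ gives the canonical relaxation exactly, so the first line is tight as well.

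The closest earlier work concerns descriptions of polytopes. Bárány and Pór [BP01] found 0/1 polytopes with superexponentially many facets. Rothvoß [Rot13] and Briët, Dadush and Pokutta [BDP15] showed, by counting, that some 0/1 polytopes have no small linear or semidefinite lifts. Braun, Fiorini, Pokutta and Steurer [BFPS15] treated approximate linear lifts. Such results do not by themselves bound an integrality ratio, because a relaxation may omit facets without changing the ratio, as it does for MAX 3SAT. We know of no earlier lower bound on the size per constraint needed to match the canonical ratio. We also begin with a counting argument. The main work is to turn the points wrongly accepted by a small relaxation into an instance with no good assignment, while keeping the canonical relaxation roundable.

## 2 MAX CSP($f$) and Its Relaxations

Let $f:\{-1,1\}^k\to\{0,1\}$ be not identically zero, and let $\rho(f)=2^{-k}|f^{-1}(1)|$. An instance $I$ of MAX CSP($f$) is a list of constraints with nonnegative weights summing to 1. Each constraint applies $f$ to literals of $k$ distinct variables. (The definition in [KZ97] also permits constants and repeated variables. We do not.) Let $opt(I)$ be the largest weight that an assignment satisfies.

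Let $D=k(k+1)/2$. With $x_0=-1$, put $\mathrm{prod}(x)=(x_ix_j)_{0\le i<j\le k}\in\mathbb R^D$ and
$$polytope(f)=\mathrm{conv}\{(\mathrm{prod}(x),f(x)) : x\in\{-1,1\}^k\}.$$
A *quadratic* is a polynomial $q$ of degree at most 2 on the cube. It is an affine function of $\mathrm{prod}(x)$, so we may write $q(\zeta)$ for any $\zeta\in\mathbb R^D$.

**Definition 2.1 (Schemes).** A *scheme* for $f$ is a convex set $Q\supseteq polytope(f)$. It relaxes an instance as follows. There is a unit vector $v_0$ and a unit vector for each variable, and a negated literal gets the negated vector. Each constraint has a scalar $z$ and requires $(\zeta,z)\in Q$, where $\zeta$ lists the inner products among $v_0$ and the vectors of its literals. The supremum of the weighted sum of the $z$'s is $sdp_Q(I)$. The integrality ratio is $\alpha_Q(f)=\inf_I opt(I)/sdp_Q(I)$.

A *standard scheme with $m$ inequalities* is a scheme that is an intersection of $m$ halfspaces. A set $Q$ has a *lift of size $m$* if
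$$Q=\{(\zeta,z) : A(\zeta,z,y)\succeq0\text{ for some }y\},$$
where $A$ is an affine map into the symmetric $m\times m$ matrices. This includes systems of $m$ linear inequalities with auxiliary variables.

The scheme is fixed before the instance is seen. Otherwise one could use optimal dual multipliers to merge the inequalities of each constraint into one.

The canonical scheme is $Q=polytope(f)$, and for it we write $sdp(I)$ and $\alpha(f)$. A point $(\zeta,z)$ belongs to it exactly when some *local distribution* $\mu$ on the cube has $\mathbb E_\mu\mathrm{prod}(x)=\zeta$ and $\mathbb E_\mu f=z$. It therefore has a lift of size $O(2^k)$.

The single inequality $z\le1$ gives ratio at least $\rho(f)$. The next lemma shows that it loses a factor of at most $2k$.

**Lemma 2.2.** $\alpha(f)\le 2k\rho(f)$.

**Proof:** Apply $f$ to $k$ variables with all $2^k$ sign patterns, equally weighted. Every assignment has value $\rho(f)$. Choose orthonormal vectors, so that $\zeta=0$ in every constraint. Fix $x\in f^{-1}(1)$ and distinct nontrivial characters $\chi_1,\dots,\chi_k$ of $\mathbb F_2^n$, where $k<2^n\le2k$. For uniform $s$, the string $(x_i\chi_i(s))_i$ has $\mathbb E\,\mathrm{prod}=0$ and equals $x$ with probability at least $1/(2k)$. □

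## 3 The Predicates

From now on $k$ is even and sufficiently large, and $\sigma=10^{-12}$. We have not optimized any constant. Coordinates $2i-1$ and $2i$ form a *pair*.

Each of our predicates accepts a subcube $H$ and a much smaller random set $L$. The subcube determines $\rho(f)$. The set $L$ forces a small scheme to accept almost every string that resembles its members.

Let $h=2\lceil 1.5\cdot10^{-4}k\rceil$ and
$$H=\{x : x_{2i-1}=1,\ x_{2i}=-1\text{ for }1\le i\le (k-h)/2\}.$$
Then
$$e^{2\cdot10^{-4}k}\le |H|=2^h\le e^{2.1\cdot10^{-4}k}. \tag{1}$$

A *design* consists of $R\le k$ distributions $\mathcal D_1,\dots,\mathcal D_R$ on the cube and sets $B_1,\dots,B_R$ with $\mathcal D_j(B_j)\ge1-e^{-\sigma k}$. For $Q\subseteq\mathbb R^{D+1}$, let
$$rej(Q)=\{x : (\mathrm{prod}(x),1)\notin Q\}.$$

**Lemma 3.1.** There is an absolute constant $c_1>0$ such that every design has a set $L\subseteq\bigcup_jB_j$, with $|L|\le e^{4\sigma k}$, for which the following holds. If $Q$ has a lift of size at most $2^{c_1k}$ and $rej(Q)\cap L=\emptyset$, then $\mathcal D_j(rej(Q))\le2e^{-\sigma k}$ for every $j$.

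**Proof:** For small enough $c_1$ there are at most $\exp(e^{\sigma k})$ possible sets $rej(Q)$, by Lemma A.1. Draw $M=\lfloor e^{3\sigma k}\rfloor$ samples from each $\mathcal D_j$, and put those that lie in $B_j$ into $L$. A set of $\mathcal D_j$-measure more than $2e^{-\sigma k}$ misses $L$ with probability at most $\exp(-Me^{-\sigma k})$. A union bound completes the proof. □

The predicate of a design is the indicator of $H\cup L$. By (1), it has $\rho=(1+o(1))2^{h-k}$.

We use the following consequence of Hoeffding's lemma. Let $Z$ be a sum of independent mean-zero variables lying in intervals of lengths $2a_i$, and let $V=\sum a_i^2$. With $\gamma$ a standard Gaussian,
$$\mathbb E\,e^{Z^2/4V}=\mathbb E\,e^{\gamma Z/\sqrt{2V}}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2. \tag{2}$$

**The biased design.** Let $1\le R\le\frac12\log_2k$. Give every coordinate $i$ a label $b(i)\in\{-1,1\}^R$. The two coordinates of a pair get the same label, and the labels are used as evenly as possible, so each occurs $(1+o(1))k2^{-R}$ times. Let $\Pi$ be the orthogonal projection that averages over coordinates with the same label. Define $u^j\in\{-1,1\}^k$ by $u^j_i=b(i)_j$. Under $\mathcal D_j$ the coordinates are independent and $\mathbb E\,x=u^j/10$. Let
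$$B_j=\{x : |\Pi x-u^j/10|\le0.01\sqrt k\}.$$
Applying (2) to each label gives $1-\mathcal D_j(B_j)\le 2^{\sqrt k/2}e^{-10^{-4}k/4}\le e^{-\sigma k}$. Every $x\in B_j$ satisfies
$$x\cdot u^j\ge0.09k,\qquad |\Pi x|\le0.11\sqrt k. \tag{3}$$
We call the resulting predicate $f_R$.

**The paired design.** Let $R=\lfloor\sigma k\rfloor$. All the $\mathcal D_j$ are equal. The pairs are independent, each coordinate is unbiased, and $\mathbb E\,x_{2i-1}x_{2i}=1/10$. Put
$$cor(x)=\frac2k\sum_{i=1}^{k/2}x_{2i-1}x_{2i},\qquad B_j=\{x : 0.09\le cor(x)\le0.11\}.$$
Hoeffding's inequality gives $1-\mathcal D_j(B_j)\le2e^{-k/40000}$. We call the resulting predicate $g$.

## 4 The Performance of the Canonical Relaxation

We round with a random hyperplane after an outward rotation, as in Zwick [Zwi99]. Fix $0<t<1$ and choose a standard Gaussian vector $r$. A variable with vector $v$ gets the sign of $\sqrt t\,(r\cdot v)+\sqrt{1-t}\,\gamma$, where $\gamma$ is a standard Gaussian chosen independently for each variable. As in the analysis of conjunctions in [CMM09], we show that a single satisfying string can be much more likely than $2^{-k}$.

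Consider one constraint, with local distribution $\mu$. The Gram matrix of its $k$ literals is $\Sigma=\mathbb E_\mu xx^T$. The literals receive the signs of a Gaussian vector with covariance $C=(1-t)I+t\Sigma$. Let $A$ be a set of strings with $\mu(A)=p>0$, and put
$$K=\mathbb E_\mu[xx^T\mid A],\qquad K'=\beta K+(1-\beta)I,\qquad\beta=2/\pi.$$
Note that $\Sigma\succeq pK$ and $\mathrm{tr}\,K'=k$.

**Lemma 4.1.** Some $x\in A$ is produced with probability at least
$$2^{-k}\exp\big(\tfrac12(k-\mathrm{tr}(C^{-1}K'))\big).$$

**Proof:** Since $\mathrm{tr}\,C=k$, we have $\det C\le1$. The density of $N(0,C)$ relative to $N(0,I)$ at $y$ is therefore at least $\exp(\frac12(|y|^2-y^TC^{-1}y))$. A standard Gaussian conditioned on having sign vector $x$ has second moment matrix $\beta xx^T+(1-\beta)I$. By Jensen's inequality, the stated bound holds for each $x$ with this matrix in place of $K'$. Average the exponent over $x$ drawn from $\mu$ conditioned on $A$. □

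**Lemma 4.2.** Let $\bar x=\mathbb E_\mu[x\mid A]$. If $|\bar x|^2\ge a\ge2tk$ and $tpa\ge9$, then some $x\in A$ is produced with probability at least $2^{-k}e^{(a-2tk)/4}$.

**Proof:** We have $K\succeq\bar x\bar x^T$, so $C\succeq(1-t)I+tp\,\bar x\bar x^T$. With $e=\bar x/|\bar x|$, this gives $C^{-1}\preceq(I-0.9\,ee^T)/(1-t)$. Also $e^TK'e\ge\beta a$ and $0.9\beta>1/2$. Hence
$$k-\mathrm{tr}(C^{-1}K')\ge k-\frac{k-a/2}{1-t}\ge \frac a2-tk.\qquad□$$

**Lemma 4.3.** Let $t=1/3$. If $p\ge0.9998$ and $cor(x)\ge0.09$ on $A$, then some $x\in A$ is produced with probability at least $2^{-k}e^{3\cdot10^{-4}k}$.

**Proof:** Since $C\succeq p((1-t)I+tK)$, we have $\mathrm{tr}(C^{-1}K')\le p^{-1}\mathrm{tr}\,F(K)$, where
$$F(s)=\frac{1-\beta+\beta s}{1-t+ts}.$$
As $t<\beta$, the function $F$ is concave on $[0,\infty)$. Thus $\mathrm{tr}\,F(K)\le\sum_eF(e^TKe)$ for any orthonormal basis.

Use the basis $(e_{2i-1}\pm e_{2i})/\sqrt2$. On its two halves, $e^TKe$ averages $1+y$ and $1-y$, where $y=\mathbb E_\mu[cor(x)\mid A]\ge0.09$. By concavity again,
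$$\frac{\mathrm{tr}\,F(K)}k\le\frac{F(1+y)+F(1-y)}2=\frac{1-\beta ty^2}{1-t^2y^2}\le1-t(\beta-t)y^2\le0.99919.$$
Finally $0.99919/0.9998<0.9994$, and Lemma 4.1 applies. □

**Theorem 4.4.** For all sufficiently large even $k$:

(a) $\alpha(f_R)\ge \dfrac{k}{4\cdot10^6R}\,\rho(f_R)$ for every $1\le R\le\frac12\log_2k$.

(b) $\alpha(g)\ge1.0001\,\rho(g)$. Moreover, every instance of MAX CSP($g$) with $sdp(I)\ge0.99995$ has $opt(I)\ge e^{k/20000}\rho(g)$.

**Proof:** (a) Let $t=0.002$ and $z_0=2\cdot10^6R/k$. In a constraint with $z\ge z_0$, one of the sets $H,L\cap B_1,\dots,L\cap B_R$ has mass $p\ge10^6/k$. Its conditional mean has $|\bar x|^2\ge0.0081k$, by (3) or by the definition of $H$. By Lemma 4.2 and (1), the constraint is satisfied with probability at least $2^{-k}e^{0.001k}\ge k\rho$.

Use this rounding with probability 1/2, and a uniformly random assignment otherwise. Every constraint is then satisfied with probability at least $\rho z/(2z_0)$.

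(b) Let $t=1/3$. If $z\ge0.9999$, then $\mu(H)\ge10^{-4}$ or $\mu(L)\ge0.9998$. In the first case apply Lemma 4.2 with $a=0.99k$, and in the second apply Lemma 4.3. Either way, the constraint is satisfied with probability at least
$$2^{-k}e^{3\cdot10^{-4}k}\ge e^{8\cdot10^{-5}k}\rho.$$
If $sdp(I)\ge0.99995$, such constraints carry at least half the weight. This proves the second assertion.

For the first, use this rounding with probability $1/k$, and a uniformly random assignment otherwise. A constraint with $z\ge0.9999$ is satisfied with probability at least $2\rho$. Any other constraint is satisfied with probability at least $(1-1/k)\rho\ge1.0001\,\rho z$. □

## 5 The Performance of Small Relaxations

We now show that on the same predicates small schemes do essentially no better than $z\le1$.

**Theorem 5.1.** Fix $0<\varepsilon<1$, and let $k$ be even and sufficiently large.

(a) Let $f$ be $f_R$ or $g$, with the value of $R$ from its design. For every standard scheme $Q$ with at most $e^{\varepsilon\sigma kR/2}$ inequalities, there is an instance with
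$$sdp_Q(I)\ge1-\varepsilon,\qquad opt(I)\le(1+\varepsilon)\rho(f).$$
For $g$, this number of inequalities is $2^{\Omega(\varepsilon k^2)}$.

(b) For every scheme $Q$ for $f_1$ with a lift of size at most $2^{c_1k}$, there is an instance with $sdp_Q(I)\ge1$ and $opt(I)\le(1+\varepsilon)\rho(f_1)$.

We first build the instances and reduce the theorem to one estimate. We then prove that estimate for the biased design, which is the easier case, and for the paired design.

### 5.1 The Instances

Let $W$ be a random $R\times k$ sign matrix with independent rows $x^{(j)}\sim\mathcal D_j$. Denote its columns by $w_1,\dots,w_k$, and let
$$\zeta(W)=\frac1R\sum_{j=1}^R\mathrm{prod}(x^{(j)}).$$
In case (a), say that $W$ *fools* $Q$ if $(\zeta(W),z)\in Q$ for some $z\ge1-\varepsilon$. In case (b), require $z=1$.

**Lemma 5.2.** The matrix $W$ fools $Q$ with probability $1-o(1)$, uniformly in $Q$.

**Proof:** In case (b) there is one row, and the claim is Lemma 3.1.

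In case (a), an inequality that bounds $z$ from above has the form $z\le q(\zeta)$, where $q\ge f\ge0$ on the cube. This halfspace has a lift of size 1. By Lemma 3.1, each row has $q(x^{(j)})<1$ with probability at most $2e^{-\sigma k}$. For $q(\zeta(W))<1-\varepsilon$ to hold, this must happen in more than $\varepsilon R$ rows. The probability that it does for some inequality is at most
$$e^{\varepsilon\sigma kR/2}\cdot2^R\cdot(2e^{-\sigma k})^{\varepsilon R}=o(1).$$

Suppose it does not. Let $z'=\frac1R\sum_jf(x^{(j)})$, so that $(\zeta(W),z')\in polytope(f)\subseteq Q$. Raising $z'$ to $\max(z',1-\varepsilon)$ preserves the upper bounds on $z$, and cannot violate any other inequality. □

For an odd function $\phi:\{-1,1\}^R\to[-1,1]$, define
$$G_x(\phi,W)=\prod_{i=1}^k(1+x_i\phi(w_i)).$$
Thus $2^{-k}G_x$ is the probability that independent signs with means $\phi(w_i)$ form the string $x$. The estimate we need is the following.

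**Lemma 5.3.** For either design there is a set $\mathcal T$ of matrices, of probability $1-o(1)$, such that for every odd $\phi$:

(i) $\sum_{x\in H}\mathbb E\,G_x(\phi,W)\le|H|$;

(ii) $\mathbb E[1_{\mathcal T}(W)\,G_x(\phi,W)]\le e^{1.5\cdot10^{-4}k}$ for every $x\in L$.

**Proof of Theorem 5.1:** The variables are copies of the positions of a folded long code, a familiar device from hardness reductions (see [Hås01]). Let $N=4^k$. Introduce literals $y(w,n)$ for $w\in\{-1,1\}^R$ and $1\le n\le N$, with $y(-w,n)=-y(w,n)$.

Draw $W$ conditioned on lying in $\mathcal T$ and fooling $Q$. Independently, draw distinct $n_1,\dots,n_k$ uniformly. Form the constraint
$$f\big(y(w_1,n_1),\dots,y(w_k,n_k)\big).$$
The instance consists of all these constraints, weighted by their probabilities.

Give $y(w,n)$ the vector $w/\sqrt R$, and let $v_0=-(1,\dots,1)/\sqrt R$. The inner products in a constraint are then exactly $\zeta(W)$. Since $W$ fools $Q$, the claimed bounds on $sdp_Q(I)$ follow.

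Now fix an assignment, and let $\phi(w)$ be the average of $y(w,n)$ over $n$. This function is odd. Choosing the $n_i$ independently changes the probability of any event by at most $k^2/N$. The conditioning on $W$ increases nonnegative expectations by a factor of at most $1+o(1)$. By Lemma 5.3 and (1), the assignment has value at most
$$\frac{k^2}N+(1+o(1))\,2^{-k}\big(|H|+|L|\,e^{1.5\cdot10^{-4}k}\big)=(1+o(1))\rho(f).\qquad□$$

It remains to prove Lemma 5.3. We use standard notation from Fourier analysis on $\{-1,1\}^R$ (see [O'D14]). Norms of functions are $L^2$ norms under the uniform measure, and $\psi^{=d}$ is the degree-$d$ part of $\psi$. Also
$$T_\eta\psi=\sum_d\eta^d\psi^{=d},\qquad \mathrm{Stab}_\eta(\psi)=\sum_d\eta^d\|\psi^{=d}\|^2.$$

### 5.2 The Biased Design

Here the columns are independent, and $\mathbb E\,\psi(w_i)=T_{0.1}\psi(b(i))$ for every $\psi$. The two columns of a pair have the same distribution. Each pair that is fixed in $H$ therefore contributes a factor $(1+s)(1-s)\le1$, where $s$ is the common mean of $\phi$. Summing over the free coordinates contributes $2^h$. This proves (i).

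For (ii), fix $x\in L$. Since $1+s\le e^{s-s^2/4}$ on $[-1,1]$, we have $G_x(\phi,W)\le e^{Y_x}$, where
$$Y_x=\max_{\phi}\sum_{i=1}^k\Big(x_i\phi(w_i)-\tfrac14\phi(w_i)^2\Big)$$
and the maximum is over odd $\phi$ with values in $[-1,1]$.

Consider first a fixed $\phi$. It has mean zero, so $\|T_{0.1}\phi\|\le0.1\|\phi\|$. The vector $(\mathbb E\,\phi(w_i))_i$ is fixed by $\Pi$, and the labels are almost equidistributed. By (3) and Cauchy–Schwarz, the expectation of the sum is at most
$$k\big(0.011\|\phi\|-\tfrac14\|\phi\|^2\big)+o(k)\le1.21\cdot10^{-4}k+o(k).$$

To handle the maximum, let $N_w=|\{i:w_i=w\}|$ and $S_w=\sum_{i:w_i=w}x_i$. For every $\phi$, the sum differs from its expectation by at most
$$\sum_w\big(|S_w-\mathbb ES_w|+|N_w-\mathbb EN_w|\big).$$
Both $S_w$ and $N_w$ have variance at most $\mathbb EN_w$. This error therefore has expectation at most $2\sqrt{2^Rk}=o(k)$, and $\mathbb E\,Y_x\le1.3\cdot10^{-4}k$.

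Changing one column changes $Y_x$ by at most 2. The bounded differences inequality gives
$$\Pr[Y_x>1.5\cdot10^{-4}k]\le e^{-2\cdot10^{-10}k}.$$
Let $\mathcal T$ be the event that $Y_x\le1.5\cdot10^{-4}k$ for all $x\in L$. As $|L|\le e^{4\sigma k}$, it has probability $1-o(1)$, and (ii) follows. □

### 5.3 The Paired Design

Now the pairs of columns are independent, and each is a uniform $0.1$-correlated pair. A pair that is fixed in $H$ contributes
$$\mathbb E\,(1+\phi(w_{2i-1}))(1-\phi(w_{2i}))=1-\mathrm{Stab}_{0.1}(\phi)\le1.$$
This proves (i).

The previous proof of (ii) is not available. With $R$ linear in $k$, the columns are typically distinct up to sign, and then some $\phi$ maps them onto any given string. However, one $\phi$ has to serve all the matrices. Its terms of degree at least 3 gain little, because they see the correlation $0.1$ only through its cube. Its linear part is controlled by discarding the matrices whose rows correlate with $L$.

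Let
$$\mathcal T=\{W : |Wx|\le10^{-3}k\text{ for every }x\in L\}.$$
The $R$ entries of $Wx$ are independent, and (2) applies to each with $V=2k$. Hence
$$\Pr[W\notin\mathcal T]\le|L|\,2^{R/2}e^{-10^{-6}k/8}=o(1).$$

Fix $\phi$ and $x\in L$, and define
$$\ell=\phi^{=1}/100,\qquad\psi=(1+\phi)e^{-\ell}\ge0.$$
The coefficient vector of $\ell$ has length at most $1/100$. On $\mathcal T$ we therefore have $\sum_i\ell(x_iw_i)=\ell(Wx)\le10^{-5}k$. Since $\phi$ is odd,
$$1_{\mathcal T}(W)\,G_x(\phi,W)\le e^{10^{-5}k}\prod_{i=1}^k\psi(x_iw_i).$$

The expectation of the product factors over the pairs. A pair contributes the nonnegative number $\mathrm{Stab}_{0.1}(\psi)$ if $x_{2i-1}=x_{2i}$, and the nonnegative number $\mathrm{Stab}_{-0.1}(\psi)$ otherwise. By the inequality of arithmetic and geometric means, the expectation is at most $J^{k/2}$, where
$$J=\sum_{d\text{ even}}10^{-d}\|\psi^{=d}\|^2+cor(x)\sum_{d\text{ odd}}10^{-d}\|\psi^{=d}\|^2.$$

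**Lemma 5.4.** If $cor(x)\le0.11$, then $J\le1+1.2\cdot10^{-4}$.

This is proved in Appendix B. It gives $\mathbb E[1_{\mathcal T}G_x]\le e^{7\cdot10^{-5}k}$, which completes the proof of Lemma 5.3. □

## 6 Relaxations with $2^{O(k^2)}$ Inequalities

The exponent $k^2$ cannot be increased. The proof adapts the volume argument for approximating a centered convex body by a polytope (see [NNR20]). We use the theorem of Milman and Pajor [MP00]: a convex body $P\subset\mathbb R^D$ with centroid 0 satisfies $\mathrm{vol}(P\cap-P)\ge2^{-D}\mathrm{vol}(P)$.

**Theorem 6.1.** For every predicate $f$ of arity $k$ and every $0<\delta\le1$, there is a standard scheme $Q$ with $(2/\delta)^{O(k^2)}$ inequalities such that $sdp_Q(I)\le(1+\delta)\,sdp(I)$ for every instance $I$.

**Proof:** Let $\varepsilon=\delta/5$ and $\gamma=\varepsilon^2$. Let $P$ be the convex body of mean-zero quadratics that are at least $-1$ on the cube. It is invariant under negating any variable, so its centroid is 0. The set $P\cap-P$ is the unit ball of the maximum norm.

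Let $S$ be a maximal $\gamma$-separated subset of $P$ in this norm. The balls of radius $\gamma/2$ around its points have disjoint interiors and lie in $(1+\gamma/2)P$. Hence $|S|\le(2+4/\gamma)^D$.

For every $p_0\in S$, the scheme contains the inequality $p_0(\zeta)\ge-1$. It also contains
$$z\le s\,(1+\gamma+p_0(\zeta))$$
whenever $s\in[2^{-k},2/\varepsilon]$ is an integer power of $1+\gamma$ and $s(1+\gamma+p_0)\ge f$ on the cube. These inequalities are valid, and their number is as claimed.

Let $(\zeta,z)\in Q$ and $\lambda=-\min_{p\in P}p(\zeta)$. Every $p\in P$ equals $p_0+\gamma p'$ with $p_0\in S$ and $p'\in P$, so $\lambda\le1+\gamma\lambda$. Thus $p((1-\gamma)\zeta)\ge-1$ for all $p\in P$. By separation, $(1-\gamma)\zeta$ is a convex combination of points $\mathrm{prod}(x)$. So is $\kappa\zeta$, where $\kappa=(1-\gamma)(1-\varepsilon)$.

Let $z^*$ be the largest number with $(\kappa\zeta,z^*)\in polytope(f)$. By linear programming duality, $z^*=q(\kappa\zeta)$ for some quadratic $q\ge f$. Write $q=s_0(1+p)$, with $p\in P$ and $s_0=\mathbb E\,q\ge2^{-k}$. Then
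$$1\ge z^*=(1-\varepsilon)\,q((1-\gamma)\zeta)+\varepsilon s_0\ge\varepsilon s_0.$$

Choose a power $s$ of $1+\gamma$ in $[s_0,(1+\gamma)s_0]$, and choose $p_0\in S$ within distance $\gamma$ of $p$. Since $s(1+\gamma+p_0)\ge q\ge f$, the corresponding inequality is in the scheme. Using $\kappa(1+\gamma)\le1$, we get
$$\kappa z\le s\,(1+p_0(\kappa\zeta))\le(1+\gamma)(z^*+\gamma s_0)\le(1+\gamma)(1+\varepsilon)z^*.$$
Hence $z\le(1+\delta)z^*$.

Given a solution of the relaxation defined by $Q$, multiply all off-diagonal entries of its Gram matrix by $\kappa$. The matrix remains positive semidefinite. With the values $z^*$, it is a solution of the canonical relaxation. □

**Corollary 6.2.** Fix $0<\delta\le1/20000$, and let $k\to\infty$ through even values. The least $m$ such that every predicate of arity $k$ has a standard scheme with $m$ inequalities and ratio at least $\alpha(f)/(1+\delta)$ is $2^{\Theta(k^2)}$. For lifts of size $m$, the corresponding number is $2^{\Theta(k)}$.

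**Proof:** The upper bounds are Theorem 6.1 and the lift by local distributions. For the lower bounds, combine Theorems 4.4 and 5.1 with $\varepsilon=10^{-5}$, using $g$ for standard schemes and $f_1$ for lifts. □

## 7 Concluding Remarks

The facet description of the canonical relaxation and its description by local distributions define the same program. Corollary 6.2 shows that the auxiliary variables of the second give a superpolynomial saving, even if only the integrality ratio is to be approximately preserved.

Two questions remain. Our predicates are random and very sparse, and we have no explicit examples. Also, we prove a large loss in the ratio only up to $2^{\Theta(k\log k)}$ inequalities, and only a small constant loss up to $2^{\Theta(k^2)}$. We do not know whether $2^{\Omega(k^2)}$ inequalities are needed to come within every constant factor of the canonical ratio.

## References

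[Bak26] A. Bakshi. On the approximability of Boolean Max-$k$-CSP. arXiv:2608.05331, 2026.

[BDP15] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.

[BFPS15] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015.

[BHPZ26] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP. arXiv:2611.38240, 2026.

[BP01] I. Bárány and A. Pór. On 0-1 polytopes with many facets. *Advances in Mathematics*, 161, 2001.

[CMM09] M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 5, 2009.

[FG95] U. Feige and M. X. Goemans. Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. In *Proceedings of ISTCS*, 1995.

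[GW95] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

[Hås01] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

[KL26] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[KZ97] H. Karloff and U. Zwick. A 7/8-approximation algorithm for MAX 3SAT? In *Proceedings of FOCS*, 1997.

[LRS15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[MP00] V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152, 2000.

[NNR20] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020.

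[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PR93] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 1993.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, 2008.

[Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13, 1992.

[Rot13] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142, 2013.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

[Zwi99] U. Zwick. Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. In *Proceedings of STOC*, 1999.

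[Zwi02] U. Zwick. Computer assisted proof of optimal approximability results. In *Proceedings of SODA*, 2002.

## A Counting the Rejected Sets

The coefficients of a lift are arbitrary real numbers, so we count with two results from real algebraic geometry.

The first is quantifier elimination [Ren92]. Let $\Phi(a,y)$ be a polynomial of degree at most 4, with $a\in\mathbb R^p$ and $y\in\mathbb R^n$. Then the condition $\exists y\ \Phi(a,y)=0$ is a Boolean combination of sign conditions on $2^{O(np)}$ polynomials in $a$, each of degree $2^{O(n)}$.

The second bounds sign vectors [War68, PR93]. A list of $s\ge p$ polynomials of degree at most $d$ in $p$ variables takes at most $(O(sd))^p$ sign vectors in $\{-,0,+\}^s$.

**Lemma A.1.** As $Q$ ranges over the sets with a lift of size at most $m$, there are at most $\exp((mk)^{O(1)})$ distinct sets $rej(Q)\subseteq\{-1,1\}^k$.

**Proof:** Pad the lift to size $m$. Only the span of the coefficient matrices of the auxiliary variables matters, so $m^2$ such variables suffice. The lift is then specified by a vector $a$ of $p=O(m^2(m^2+k^2))$ real coefficients.

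A fixed string $x$ lies outside $rej(Q)$ exactly when there are $y\in\mathbb R^{m^2}$ and $U\in\mathbb R^{m\times m}$ with
$$\|A(\mathrm{prod}(x),1,y)-UU^T\|_F^2=0.$$
The left side has degree at most 4 in $(a,y,U)$. Eliminate the $n=2m^2$ quantified variables for each of the $2^k$ strings. The set $rej(Q)$ is then determined by the signs at $a$ of $2^{k+O(np)}$ polynomials of degree $2^{O(n)}$. These have at most $2^{O(p(k+np))}$ sign vectors. □

## B Proof of Lemma 5.4

Let $\lambda=\|\phi^{=1}\|\le1$ and $\tau=\|\ell\|=\lambda/100$. Since $\ell$ is linear, $1\le\mathbb E\,e^{s\ell}\le e^{s^2\tau^2/2}$ for every real $s$. Grouping the terms of $J$ by degree gives
$$J\le(\mathbb E\psi)^2+0.011\,\|\psi^{=1}+\psi^{=2}\|^2+0.00011\,\|\psi^{\ge3}\|^2. \tag{4}$$

We bound the mean first. We have $\mathbb E\,(1+\phi)(1-\ell)=1-\lambda^2/100$. As $e^{-\ell}-1+\ell\ge0$ and $1+\phi\le2$,
$$0\le\mathbb E\psi\le1-\frac{\lambda^2}{100}+2\big(e^{\tau^2/2}-1\big)\le1-0.009\lambda^2.$$
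Hence $(\mathbb E\psi)^2\le1-0.017\lambda^2$.

For the other terms, write $\psi=1+\phi+\xi$ with $\xi=(1+\phi)(e^{-\ell}-1)$. Then
$$\|\xi\|^2\le4\big(e^{2\tau^2}-1\big)\le9\tau^2.$$
Since $\phi$ is odd, $\phi^{=2}=0$. The triangle inequality gives
$$\|\psi^{=1}+\psi^{=2}\|\le1.03\lambda,\qquad\|\psi^{\ge3}\|\le1.03.$$
Substituting into (4),
$$J\le1-0.017\lambda^2+0.012\lambda^2+1.2\cdot10^{-4}\le1+1.2\cdot10^{-4}.\qquad□$$
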